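\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{{\rm E}\,}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{What returns reveal about the joint law of volatility\\ in discrete time models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary models $X_t=\sigma_tZ_t$ in which the standard Gaussian noise may feed back into later volatility. Every weakly continuous functional of the law of the volatility process that is identified by the returns turns out to be a functional of its one-dimensional marginal. For each return law we describe all compatible laws of consecutive volatilities, in closed form for two time points. The law of the whole process is identified exactly when volatility is a function of past returns.

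We then construct a set estimator. It covers the empirical law of the volatility path in finite samples, without stationarity or mixing, and it converges to the identified set whenever the returns are ergodic. Under summable mixing it yields a consistent estimator of every identified, uniformly continuous joint density of log-volatility.
\end{abstract}

\section{Introduction}

Let $X_t$ be the log-return of an asset over period $t$. Most discrete time descriptions of such data have the form
\begin{equation}\label{eq:model}
X_t=\sigma_tZ_t ,
\end{equation}
where the volatility $\sigma_t>0$ is not observed. We take $Z_t$ standard normal and independent of the earlier noise and of the present and earlier volatility. Later volatility may depend on $Z_t$, as it does in GARCH models and in stochastic volatility models with leverage.

Van Es, Spreij and Van Zanten (2002) proposed to detect volatility clustering by estimating the joint density of $p$ consecutive volatilities nonparametrically. They considered two classes of models. In the first, $\sigma_t$ is a function of the past noise. In the second, the processes $\sigma$ and $Z$ are independent, and the problem is one of ordinary multivariate deconvolution. Our aim is to find out how much of this programme can be carried out without independence.

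An example shows the difficulty. Let the $B_t$ be independent Beta$(\nu/2,1/2)$ variables, independent of $Z$, and consider the stationary solution of
\begin{equation}\label{eq:beta}
\sigma_{t+1}^{-2}=B_{t+1}(\sigma_t^{-2}+Z_t^2).
\end{equation}
Then $\sigma_t^{-2}$ is $\chi^2_\nu$ distributed, with autocorrelation $(\nu/(\nu+1))^k$ at lag $k$, so volatility clusters. But the sum $\sigma_t^{-2}+Z_t^2$ is independent of the ratio $Z_t^2/\sigma_t^{-2}=X_t^2$. It follows that the returns are i.i.d., just as they would be for i.i.d.\ volatility.

We show that this phenomenon is completely general. Among the weakly continuous functionals of the law of $\sigma$, only those of the one-dimensional marginal are identified over the class (\ref{eq:model}). For marginals with a continuous density this is already so within the first class above (Theorem~\ref{thm:nogo}). We also give explicit models showing that the bias expansion in Theorem 4.1 of Van Es et al.\ (2002) fails for every $p\geq2$, and that no estimator is consistent under its hypotheses (Theorem~\ref{thm:student}).

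The returns nevertheless restrict the joint law, and Theorem~\ref{thm:set} says exactly how. For $p=2$ the answer is a closed formula. For larger $p$ it is a sequential construction with an explicit error bound. The theorem also tells for which return laws the set of possibilities is a single point. Theorem~\ref{thm:est} shows that this set can be estimated from every ergodic return series, although we obtain no rate in that generality. Finally, Theorem~\ref{thm:rate} gives confidence intervals for smooth averages along the volatility path. They are valid for all volatility processes, and have length of order $n^{-1/2}$ when $\log\sigma_t^2$ is forecast with root mean square error $O(n^{-1/4})$.

The closest statistical work is that of Comte, Dedecker and Taupin (2008), who use the same class of models and estimate the one-dimensional density adaptively. The multivariate deconvolution results of Masry (1991) and Van Es and Spreij (2011) assume independence. Sorokin (2011) shows that in some parametric models of the first class the usual recursion does not recover volatility. For linear models it is classical that correlation between state and measurement noise makes the state non-unique, see Lindquist and Picci (2015). Sharp bounds from couplings are familiar for treatment effects (Fan and Park (2010)), and linear programs have been used for short panels with feedback (Bonhomme, Dano and Graham (2023)). We know of no earlier description of the identified set for (\ref{eq:model}). Other borrowed ideas are credited where they are used.

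\section{Primer on filtering and coupling}

Write $V_t=\log\sigma_t^2$ and $X_{<t}=(X_s)_{s<t}$, and let $\phi_v$ be the $N(0,e^v)$ density. A {\em model} is a stationary law of $(V_t,Z_t)_{t\in\ZZ}$ under which
\begin{equation}\label{eq:ind}
Z_t\mbox{ is standard normal and independent of }(V_{\leq t},Z_{<t}).
\end{equation}
Its {\em return law} is the law of the process $X_t=e^{V_t/2}Z_t$. We call a model {\em noise-driven} if $V_t$ is a.s.\ a function of $Z_{<t}$, and {\em return-driven} if $V_t$ is a.s.\ a function of $X_{<t}$. Stationary GARCH models are both.

For a return law $P$, let $\MM(P)$ be the set of models with that return law. Let $\II_p(P)$ be the set of laws of $(V_1,\ldots,V_p)$ under these models. This is the {\em identified set}: no amount of data distinguishes between its members.

The {\em predictor} $\mu_t$ is the conditional law of $V_t$ given $X_{<t}$. By (\ref{eq:ind}),
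\[
\E[e^{iuX_t}\,|\,X_{<t}]=\int\exp(-\tfrac12u^2e^v)\,\mu_t(dv).
\]
Laplace transforms determine laws, so $\mu_t$ is the same function of $X_{<t}$ in all members of $\MM(P)$. The {\em filter} $\rho_t$, the conditional law of $V_t$ given $X_{\leq t}$, is then determined as well, by Bayes' formula
\begin{equation}\label{eq:bayes}
\rho_t(dv)=\frac{\phi_v(X_t)\,\mu_t(dv)}{\int\phi_w(X_t)\,\mu_t(dw)} .
\end{equation}

A {\em coupling} of two laws is a joint law with these marginals. For laws $\rho,\mu$ on $\R$ with quantile functions $\rho^{-1},\mu^{-1}$, and $U$ uniform on $[0,1]$, the increasing and decreasing couplings are the laws of $(\rho^{-1}(U),\mu^{-1}(U))$ and $(\rho^{-1}(U),\mu^{-1}(1-U))$. By the Hoeffding--Fr\'echet inequalities they respectively maximize and minimize the expectation of $\psi(v)\psi(v')$, for every nondecreasing square integrable $\psi$.

A {\em continuation} of $P$ consists of a past $X_{\leq0}$, distributed as under $P$, and variables $(V_t,Z_t)_{t\geq1}$ that satisfy the following for $t\geq1$, with $X_t=e^{V_t/2}Z_t$.
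\begin{enumerate}
\item[(C1)] $Z_t$ is standard normal and independent of $(X_{<t},V_1,\ldots,V_t)$.
\item[(C2)] Given $X_{<t}$, the law of $V_t$ is the predictor $\mu_t$ of $P$.
\end{enumerate}
Continuations are built one step at a time. Given $X_{<t}$, choose measurably {\em any} coupling of $\mu_t$ with the conditional law of $(V_1,\ldots,V_{t-1})$. Draw $V_t$ accordingly, and then draw $Z_t$. Every continuation arises in this way.

\section{Identification}

All proofs are in Section~\ref{sec:proofs}. We write $\alpha_k$ for the strong mixing coefficients of $X$. For a law $\mu$ on $\R$, let $\mathcal S(\mu)$ be the set of stationary laws of $(V_t)_{t\in\ZZ}$ with one-dimensional marginal $\mu$.

\begin{thm}\label{thm:nogo}
Let $\Theta:\mathcal S(\mu)\to\R$ be weakly continuous and not constant. Then there are two models with the same return law whose laws of $V$ lie in $\mathcal S(\mu)$ and have different values of $\Theta$. They can be chosen so that $\alpha_k\to0$ exponentially fast and, if $\mu$ has a continuous density, so that both are also noise-driven.
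\end{thm}

The theorem applies to every autocorrelation of a square integrable function of $\sigma_t$, and so also to the probability that high volatility is followed by high volatility. These functionals are continuous on $\mathcal S(\mu)$, because bounded continuous functions are dense in $L^2(\mu)$.

Next we fix the return law. For $N\geq p$, let $\KK_{p,N}(P)$ be the set of all averages
\[
\frac1{N-p+1}\sum_{t=1}^{N-p+1}{\rm Law}(V_t,\ldots,V_{t+p-1})
\]
obtained from continuations of $P$.

\begin{thm}\label{thm:set}
For every return law $P$ the sets $\II_p(P)$ are convex and weakly compact, and the following hold.
\begin{enumerate}
\item[(a)] $\II_2(P)$ consists of the laws $\E\kappa$, where $\kappa$ is a coupling of $\rho_0$ and $\mu_1$ that depends measurably on $X_{\leq0}$. In particular, if $\psi$ is nondecreasing and $\E\psi(V_0)^2<\infty$, the values of $\E\psi(V_0)\psi(V_1)$ fill the closed interval with end points
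\begin{equation}\label{eq:ends}
\E\!\int_0^1\!\psi(\rho_0^{-1}(u))\psi(\mu_1^{-1}(1-u))\,du,\quad
\E\!\int_0^1\!\psi(\rho_0^{-1}(u))\psi(\mu_1^{-1}(u))\,du .
\end{equation}
\item[(b)] $\II_p(P)=\bigcap_{N\geq p}\KK_{p,N}(P)$, and every member of $\KK_{p,N}(P)$ is within total variation distance $(p-1)/N$ of $\II_p(P)$.
\item[(c)] $\II_p(P)$ is a single point if and only if a.s.\ at most one of $\mu_1,\ldots,\mu_p$ is nondegenerate. This holds for all $p$ if and only if the models in $\MM(P)$ are return-driven.
\end{enumerate}
\end{thm}

Smoothness does not restore identification. Let $F_\nu$ be the $\chi^2_\nu$ distribution function, let $\ell$ be the density of $-\log\chi^2_\nu$, and put
\[
J(v,v')=\E\cos\big(2\pi[F_\nu(e^{-v'})-F_{\nu+1}(e^{-v}+Z_0^2)]\big).
\]

\begin{thm}\label{thm:student}
Let $\nu>0$ and $p\geq2$. Let $P$ be the law under which the $\sqrt\nu X_t$ are i.i.d.\ Student variables with $\nu$ degrees of freedom. For every $a\in[-1,1]$ there is a noise-driven model in $\MM(P)$ in which $(V_1,\ldots,V_p)$ has the density
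\begin{equation}\label{eq:fa}
f_a(v_1,\ldots,v_p)=\prod_{j=1}^p\ell(v_j)\prod_{j=1}^{p-1}\big(1+aJ(v_j,v_{j+1})\big).
\end{equation}
These densities are distinct and bounded, with bounded derivatives of every order. Moreover, the end points (\ref{eq:ends}) are attained by noise-driven models in $\MM(P)$ that satisfy, respectively,
\begin{equation}\label{eq:extreme}
F_\nu(\sigma_{t+1}^{-2})=1-F_{\nu+1}(\sigma_t^{-2}+Z_t^2),\qquad
F_\nu(\sigma_{t+1}^{-2})=F_{\nu+1}(\sigma_t^{-2}+Z_t^2).
\end{equation}
\end{thm}

\begin{rem}
The models with densities (\ref{eq:fa}) satisfy all hypotheses of Theorem 4.1 in Van Es et al.\ (2002), yet any estimator has the same distribution for all $a$. The proof given there invokes a result of Masry (1991) that needs independence of the vectors $(V_1,\ldots,V_p)$ and $(Z_1,\ldots,Z_p)$. The bias expansions for $p=1$ and for independent $\sigma$ and $Z$ are not affected.
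\end{rem}

\begin{rem}
The identified set can be large. Suppose that the returns are i.i.d.\ and that $\sigma_t$ equals $1$ or $2$ with equal probability. By Theorem~\ref{thm:set}(a), the probability that $\sigma_0=\sigma_1$ ranges over $[d/2,1-d/2]\approx[0.16,0.84]$, where $d$ is the total variation distance between $N(0,1)$ and $N(0,4)$.

For a more realistic case, let $V$ be a Gaussian AR(1) process, independent of $Z$, with coefficient $0.98$ and innovation standard deviation $0.15$. The choice $\kappa=\rho_0\otimes\mu_1$ gives a model with the same return law in which
\[
\E(V_1-V_0)^2\geq\E\var(V_0\,|\,X_{\leq0})+\E\var(V_1\,|\,X_{\leq0}).
\]
The Fisher information of $\phi_v$ is $1/2$. By the posterior Cram\'er--Rao bound (Tichavsk\'y, Muravchik and Nehorai (1998)), the two terms are therefore at least the stationary Kalman variances for measurement variance $2$, which exceed $0.169$ and $0.185$. Since $\var V_0<0.569$, the lag one autocorrelation of $V$ in this model is below $0.69$.
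\end{rem}

\begin{rem}
Continuity cannot be dropped from Theorem~\ref{thm:nogo}. If $\E V_0^2<\infty$, the standard deviations of $\sum_1^nV_t$ and $\sum_1^n\log X_t^2$ differ by $O(\sqrt n)$. Long memory, in the sense of superlinear growth of the variance of partial sums, is therefore identified.
\end{rem}

\section{Construction of the estimators}\label{sec:constr}

We first express membership of $\MM(P)$ by linear equations. Let $\mathcal D_k$ consist of the constant $1$ and a countable dense subset of the unit ball of $C_0(\R^k)$. Let $g_1,g_2,\ldots$ enumerate the functions
\[
a(V_{1-k},\ldots,V_0,Z_{1-k},\ldots,Z_{-1})\Big(b(Z_0)-\int b(z)\phi_0(z)\,dz\Big)
\]
with $k\geq1$, $a\in\mathcal D_{2k-1}$ and $b\in\mathcal D_1$. Let $\chi_1,\chi_2,\ldots$ enumerate the functions $a(X_{1-k},\ldots,X_0)$ with $a\in\mathcal D_k$. Order both lists so that the $j$th function has $k\leq j$. A stationary law $q$ of $(V,Z)$ belongs to $\MM(P)$ if and only if $q(g_j)=0$ and $q(\chi_j)=P(\chi_j)$ for all $j$. Here $q(g)$ denotes the integral of $g$.

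Extend $(V_t,Z_t)_{t=1}^n$ periodically and choose the origin uniformly at random. This defines a stationary law $R_n$, the empirical law of the path. It is not observed, but the law $P_n$ of $X$ under $R_n$ is. Our set estimator $\hat\MM_n$ consists of all stationary laws $q$ with
\begin{equation}\label{eq:Mn}
|q(g_j)|<8n^{-1/4},\quad |q(\chi_j)-P_n(\chi_j)|<8n^{-1/4}\qquad(j\leq n^{1/5}).
\end{equation}
It is convex, and bounds on a joint moment over it are values of a linear program in $q$. Let $\hat\II_{p,n}$ be the corresponding set of laws of $(V_1,\ldots,V_p)$.

Distances between laws are taken in the bounded Lipschitz norm, where sequences carry the metric $\sum_t2^{-|t|}\min(1,|y_t-y'_t|)$. Fix a dense sequence of stationary laws. Since $\hat\MM_n$ is open, distances and diameters can be computed from the members of this sequence that it contains, and so they are measurable.

To estimate a density, let $\hat\gamma_n$ be the law of $(V_1,\ldots,V_p)$ under the first such member, and let $d_n$ be the diameter of $\hat\II_{p,n}$. With $w$ a compactly supported Lipschitz probability density on $\R^p$, put
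\begin{equation}\label{eq:fn}
\hat f_n(x)=\frac1{h^p}\int w\Big(\frac{x-v}h\Big)\,\hat\gamma_n(dv),\qquad h=(d_n+n^{-1})^{1/(p+2)}.
\end{equation}
If $\hat\MM_n$ is empty, put $\hat f_n=0$. The bandwidth is thus set by the uncertainty that the data leave.

Our last estimator starts from arbitrary forecasts $m_t=m_t(X_1,\ldots,X_{t-1})$ of $V_t$, for instance those of a fitted GARCH model. Let $c\in C^2(\R^p)$ have first and second partial derivatives bounded by one in absolute value. The target is
\[
\theta_n=\frac1nC(V_1,\ldots,V_n),\qquad C(v)=\sum_{t=1}^{n-p+1}c(v_t,\ldots,v_{t+p-1}).
\]
Let ${\rm E}^*$ refer to the law under which $X_t$ has conditional density $\phi_{m_t}$ given $X_1,\ldots,X_{t-1}$. With $m=(m_1,\ldots,m_n)$, put
\[
D_t=\frac{\partial C}{\partial v_t}(m),\qquad\Gamma_t={\rm E}^*[D_t\,|\,X_1,\ldots,X_{t-1}].
\]
Each $\Gamma_t$ is a known Gaussian integral of dimension at most $p-1$. With $Y_t=\log X_t^2-\E\log Z_t^2$ and $\tau^2=\var\log Z_t^2=\pi^2/2$, define
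\begin{equation}\label{eq:onestep}
\hat\theta_n=\frac1n\Big(C(m)+\sum_{t=1}^n\Gamma_t(Y_t-m_t)\Big),\qquad
\hat r_n=\frac1n\sum_{t=1}^n(Y_t-m_t)^2-\tau^2 .
\end{equation}
The second statistic estimates the forecast error $r_n=n^{-1}\sum_1^n(V_t-m_t)^2$. Using an estimated loss to size a confidence set goes back to Li (1989) and Robins and Van der Vaart (2006).

\section{Asymptotics}

\begin{thm}\label{thm:est}
The estimators (\ref{eq:Mn}) and (\ref{eq:fn}) have the following properties.
\begin{enumerate}
\item[(a)] For any $(V_t,Z_t)_{t=1}^n$ satisfying (\ref{eq:ind}), stationary or not, $R_n\in\hat\MM_n$ with probability at least $1-e^{-3\sqrt n}$.
\item[(b)] If the return law $P$ is ergodic, then a.s.\ $\hat\MM_n\to\MM(P)$ and $\hat\II_{p,n}\to\II_p(P)$ for every $p$, in Hausdorff distance.
\item[(c)] If $P$ satisfies $\sum_k\alpha_k<\infty$, then $\MM(P)\subset\hat\MM_n$ with probability tending to one. If in addition $\II_p(P)$ is a single law with a uniformly continuous density $f$, then $\sup_x|\hat f_n(x)-f(x)|\to0$ in probability.
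\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rate}
For $p\geq1$ and $\eps\in(0,1)$ there is a constant $K=K(p,\eps)$ with the following property. For all $n\geq p$, all $(V_t,Z_t)_{t=1}^n$ satisfying (\ref{eq:ind}), and all forecasts and functions $c$ as in Section~\ref{sec:constr}, with probability at least $1-\eps$,
\[
|\hat\theta_n-\theta_n|\leq5p^2\hat r_n+Kn^{-1/2}\quad\mbox{and}\quad\hat r_n\leq\tfrac32r_n+Kn^{-1/2}.
\]
\end{thm}

\begin{rem}
The limit in Theorem~\ref{thm:est}(b) cannot be made smaller. A confidence set that is valid over all models must, under $P$, contain each member of $\MM(P)$ with the nominal probability. Part (c) covers every return-driven model that meets the mixing and smoothness hypotheses of Theorem 4.1 in Van Es et al.\ (2002). It requires no continuity or finite memory of the map from past returns to volatility.
\end{rem}

\begin{rem}
The interval in Theorem~\ref{thm:rate} is valid however poor the forecasts are, and its length is $O_P(r_n+n^{-1/2})$. Consider a strictly stationary Gaussian GARCH model with an identifiable interior parameter. Francq and Zako\"{\i}an (2004, Theorem 2.2 and its proof) show that the quasi-likelihood estimator is root-$n$ consistent, that initial values have an exponentially small effect, and that the parameter gradient of $\log\sigma_t^2$ has a square integrable local supremum. Use the first $\lceil\sqrt n\rceil$ returns to estimate the parameter, with $m_t=0$ during that time, and use the fitted recursion afterwards. Then $r_n=O_P(n^{-1/2})$. So the interval has parametric length when this model is true and keeps its coverage when it is false.
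\end{rem}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas on $\MM(P)$.

\begin{lem}\label{lem:compact}
Let $P$ be a return law, and let $q_n$ be stationary laws with $q_n(g_j)\to0$ and $q_n(\chi_j)\to P(\chi_j)$ for all $j$. Then $(q_n)$ is tight and its limit points lie in $\MM(P)$. The set $\MM(P)$ is convex and compact. If $P$ is ergodic, so are the extreme points of $\MM(P)$.
\end{lem}

\begin{proof}
Under $q_n$, both $Z_0$ and $X_0$ converge in distribution to laws without mass at zero. Hence $V_0$, which equals $\log X_0^2-\log Z_0^2$ when $Z_0\neq0$, is tight. By stationarity $(q_n)$ is tight. The $g_j$ and $\chi_j$ are bounded and continuous, which gives the claim on limit points, and compactness follows. Convexity is clear from the linear equations.

Let $Q\in\MM(P)$ and let $A$ be invariant with $0<Q(A)<1$. Up to a null set, $A$ is determined by the coordinates at negative times. So $Q(\cdot|A)$ and $Q(\cdot|A^c)$ are models. Their return laws are stationary and absolutely continuous with respect to $P$, hence equal to $P$ if $P$ is ergodic. In that case $Q$ is not extreme.
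\end{proof}

\begin{lem}\label{lem:cont}
In a continuation of $P$ the process $X$ has law $P$. For each $p$, a subsequence of $n^{-1}\sum_{t=1}^n{\rm Law}(V_t,\ldots,V_{t+p-1})$ converges to a member of $\II_p(P)$.
\end{lem}

\begin{proof}
By (C1) and (C2), the density of $X_t$ given $X_{<t}$ is $\int\phi_v\,\mu_t(dv)$, as it is under $P$. The first claim follows by induction. In particular all $V_t$ have the same law.

Put $(V_t,Z_t)=(0,0)$ for $t\leq0$, and let $q_n$ be the law of this sequence shifted by an independent uniform element of $\{1,\ldots,n\}$. Each coordinate is tight under $(q_n)$. Every limit point is stationary and gives $g_j$ and $\chi_j$ the integrals $0$ and $P(\chi_j)$. Hence it belongs to $\MM(P)$.
\end{proof}

For Theorem~\ref{thm:nogo} we assemble models from blocks, separated by markers as in coding arguments of ergodic theory (Keane and Smorodinsky (1977)). An {\em $N$-block} is a sequence
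\[
V_t=\varphi_t(\eta,|Z_1|,\ldots,|Z_{t-1}|),\qquad t=1,\ldots,N,
\]
where $\eta$ is uniform and independent of the noise, and each $V_t$ has law $\mu$. Let $\beta$ be the law of $(V_1,\ldots,V_N)$.

Given a two-sided noise sequence, call $t$ a {\em marker} if $Z_{t-N},\ldots,Z_{t-1}$ are all positive. At a marker, draw $V_t$ afresh from $\mu$. After it, run independent copies of the block one after another, and stop at the next marker. Take the extra randomness from an i.i.d.\ uniform sequence $(\eta_t)$, independent of $Z$. This defines the {\em block model}.

The signs of $Z$ are independent of $|Z|$ and are also the signs of $X$. Hence the return law of the block model depends on the block only through the law of $(|X_1|,\ldots,|X_N|)$. Its law of $V$ depends only on $\beta$, and we denote it by $[\beta]$.

\begin{lem}\label{lem:block}
The returns of a block model are exponentially strongly mixing. The map $\beta\mapsto[\beta]\in\mathcal S(\mu)$ is weakly continuous, and $[\mu^N]=\mu^{\ZZ}$. If $\Lambda\in\mathcal S(\mu)$ has $N$-dimensional marginals $\Lambda_N$, then $[\Lambda_N]\to\Lambda$.
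\end{lem}

\begin{proof}
Let $T$ be the first marker after time $N$. Both $T$ and $(X_t)_{t\geq T}$ are functions of $(Z_t,\eta_t)_{t\geq1}$, and so they are independent of $X_{\leq0}$. Thus $\alpha_k\leq2\Pr(T>k)$, which decays exponentially.

The finite-dimensional marginals of $[\beta]$ are fixed finite mixtures of products of marginals of $\beta$. This gives the second statement. Finally, a given time is a marker or the start of a block with probability at most $2^{1-N}+1/N$. So a fixed window lies inside one block with probability tending to one.
\end{proof}

\begin{lem}\label{lem:twin}
If $\mu$ has a continuous density, then for every block model there is a noise-driven model with the same law of $V$ and the same law of $X$.
\end{lem}

\begin{proof}
Let $V\sim\mu$, a standard normal $Z$, and uniform $A,A'$ be independent. Put $L=V+\log Z^2$. The pair $(V,L)$ has a continuous density $d$. For an integer $m\geq1$, let $d_m$ equal the infimum of $d$ on each square of the grid $m^{-1}\ZZ^2$. Define
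\[
W=\omega_m(V,|Z|,A,A')=\begin{cases}m\log Z^2\bmod1&\mbox{if }A\,d(V,L)\leq d_m(V,L),\\ A'&\mbox{otherwise.}\end{cases}
\]
Given the first case and the square, $mV$ and $mL$ are independent and uniform modulo one. Their difference modulo one is then uniform given $V$, and also given $L$. It follows that $W$ is uniform, independent of $V$, and independent of $L$. The second case has probability $\delta_m=1-\int d_m$, which tends to zero by dominated convergence.

Now condition on all signs of the noise. This fixes the markers $\cdots<t_i<t_{i+1}<\cdots$. Suppose that a uniform variable $W_i$, independent of $(|Z_t|)_{t>t_i}$, is given. Split its binary digits into a sequence of independent uniform variables. Use the first three for $V_{t_{i+1}}$, $A$ and $A'$, and the others for the successive blocks between $t_i$ and $t_{i+1}$. Put
\[
W_{i+1}=\omega_m(V_{t_{i+1}},|Z_{t_{i+1}}|,A,A'),\qquad m=t_{i+1}-t_i .
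\]
This variable is again uniform and independent of the later noise. The constructions started at different markers are therefore consistent in law, and Kolmogorov's theorem gives a two-sided process. The rule commutes with shifts, so the process is stationary after averaging over the signs.

Start at any marker. By induction on $i$, the variable $W_i$ is independent of the values of $V$ produced up to time $t_i$. Indeed, the blocks that follow use other digits and other noise than the pair $(V_{t_{i+1}},W_{i+1})$ does, and the two members of this pair are independent. Hence, given the signs, the blocks and marker values of $V$ are independent and have the same laws as in the block model. The same argument applies to $|X|$, since $W_{i+1}$ is independent of $\log X^2_{t_{i+1}}$.

Finally, fix $M$ and let $t_i$ be the last negative marker with $m=t_i-t_{i-1}\geq M$. It exists a.s. Run the construction from $t_i$ with $m\log Z_{t_i}^2\bmod1$ in place of $W_i$. The resulting value at time $0$ is a function of $Z_{<0}$, and it equals $V_0$ with probability at least $1-\sup_{m\geq M}\delta_m$. Letting $M\to\infty$ shows that the model is noise-driven.
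\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:nogo}]
Suppose that $\Theta$ takes the same value on any two block models with the same return law. By Lemmas~\ref{lem:block} and~\ref{lem:twin} it suffices to deduce that $\Theta$ is constant.

Fix $2\leq j\leq N$. Let $\beta$ be a law on $\R^N$ with marginals $\mu$ that is the product of a law on $\R^j$ and $\mu^{N-j}$. Consider the block in which $(V_1,\ldots,V_N)\sim\beta$ is independent of the noise. Put
\[
U=(V_1,\ldots,V_{j-1}),\qquad\xi=(|X_1|,\ldots,|X_{j-1}|),
\]
and let $\gamma$ be the law of $U$. Form a second block by replacing $V_j$ with a fresh draw $V_j'$ from the conditional law of $V_j$ given $\xi$. Denote its law of $V$ by $T\beta$. The pairs $(\xi,V_j)$ and $(\xi,V_j')$ have the same law, so the two blocks have the same law of absolute returns. Hence $\Theta[T\beta]=\Theta[\beta]$.

On $L^2(\gamma)$ define $Ha(U)=\E[\E[a(U)|\xi]\,|\,U]$. Since $\xi$ and $V_j$ are independent given $U$, we have for bounded $a$ and $b$
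\[
\E a(U)b(V_j')=\E\big(\E[a(U)|\xi]\,b(V_j)\big)=\E Ha(U)\,b(V_j).
\]
The law $T\beta$ has the same product form as $\beta$ and the same $\gamma$, and hence the same $H$. So the expectation of $a(U)b(V_j)$ under $T^k\beta$ is that of $H^ka(U)b(V_j)$ under $\beta$.

The operator $H$ is that of a two-step Gibbs sampler, and we use the usual projection argument, see Diaconis, Khare and Saloff-Coste (2010). It is a nonnegative self-adjoint contraction, so $H^k$ converges strongly to the projection on its fixed space. If $Ha=a$, then $\E[a(U)|\xi]$ and $a(U)$ have the same norm, so $a(U)$ is a.s.\ a function of $\xi$. The law of $(U,\xi)$ is equivalent to the product of its marginals, because $\phi_v>0$. Therefore $a$ is constant.

We conclude that $T^k\beta\to\gamma\otimes\mu^{N-j+1}$ weakly. By continuity, $\Theta[\beta]=\Theta[\gamma\otimes\mu^{N-j+1}]$. Applying this for $j=N,N-1,\ldots,2$ gives $\Theta[\Lambda_N]=\Theta(\mu^\ZZ)$ for every $\Lambda\in\mathcal S(\mu)$. As $N\to\infty$ we obtain $\Theta(\Lambda)=\Theta(\mu^\ZZ)$.
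\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:set}]
Convexity and compactness follow from Lemma~\ref{lem:compact}. We first prove the following claim. If $k\geq1$ and $\kappa$ is a coupling of $\rho_0$ and $\mu_k$ that depends measurably on $X_{<k}$, then $\E\kappa$ is the law of $(V_0,V_k)$ in some member of $\MM(P)$.

Build a continuation as follows, using fresh randomness at each step. For $t\leq k$ draw $V_t$ from $\mu_t$. For $t>k$ let $\kappa_t$ be the shifted coupling of $\rho_{t-k}$ and $\mu_t$, and draw $V_t$ from its conditional law given that the first coordinate equals $V_{t-k}$.

We check by induction that, given $X_{<t}$, the variables $V_s$ with $\max(1,t-k)\leq s<t$ are independent with laws $\rho_s$. Suppose this holds at $t$. Then, given $X_{<t}$, the variable $V_t$ has law $\mu_t$ and is independent of those $V_s$ with $s>t-k$. Observing $X_t$ multiplies their joint law by $\phi_{V_t}(X_t)$. By (\ref{eq:bayes}) this only changes the factor $\mu_t$ into $\rho_t$, which completes the induction. Thus (C2) holds, and $(V_{t-k},V_t)$ has law $\E\kappa$ for all $t>k$. Lemma~\ref{lem:cont} proves the claim.

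(a) In any member of $\MM(P)$, the conditional law of $(V_0,V_1)$ given $X_{\leq0}$ is a coupling of $\rho_0$ and $\mu_1$. The claim with $k=1$ gives the converse. The increasing and decreasing couplings depend measurably on their marginals, so (\ref{eq:ends}) follows from the Hoeffding--Fr\'echet inequalities and convexity.

(b) Every member of $\MM(P)$ defines a continuation, so $\II_p(P)\subset\KK_{p,N}(P)$. Conversely, let $\gamma\in\KK_{p,N}(P)$. In a continuation that yields $\gamma$, take the conditional law of $(V_t,Z_t)_{t=1}^N$ given $X_{\leq0}$. Apply this kernel successively to $X_{\leq0},X_{\leq N},X_{\leq2N},\ldots$, with fresh randomness each time. Each of these pasts is distributed as under $P$, so we obtain a continuation whose stretches of length $N$ all have the same law. The limit in Lemma~\ref{lem:cont} then dominates $\frac{N-p+1}N\gamma$, which gives the distance bound. The formula for $\II_p(P)$ follows because this set is closed.

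(c) Suppose that a.s.\ at most one of $\mu_1,\ldots,\mu_p$ is nondegenerate, and let $t\leq p$. On the event that $\mu_t$ is degenerate, $V_t$ is a function of $X_{<t}$. On its complement, $V_1,\ldots,V_{t-1}$ are. The event is determined by $X_{<t}$, so in both cases the law of $V_t$ given $(X_{<t},V_1,\ldots,V_{t-1})$ is $\mu_t$. Together with (\ref{eq:ind}) this determines the law of $(V_1,\ldots,V_p)$.

Otherwise there is, by stationarity, a $k$ with $1\leq k<p$ such that $\mu_0$ and $\mu_k$ are both nondegenerate with positive probability. By (\ref{eq:bayes}) the same holds for $\rho_0$ and $\mu_k$. The increasing coupling then gives a strictly larger value of $\E\arctan V_0\arctan V_k$ than the product coupling. By the claim, both values occur in $\MM(P)$.

Finally, a model is return-driven exactly when $\mu_0$ is a.s.\ degenerate. If it is not, Poincar\'e's recurrence theorem provides such a $k$ for some $p$.
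\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:student}]
The second recursion in (\ref{eq:extreme}) is an instance of the posterior matching scheme of Shayevitz and Feder (2011) for communication with feedback. We add a random rotation. Let $\vartheta_t$ be a fixed function of the signs of $Z_t,Z_{t-1},\ldots$. For either choice of sign, consider on $[0,1)$ the recursion
\begin{equation}\label{eq:circle}
U_{t+1}=\pm F_{\nu+1}\big(F_\nu^{-1}(U_t)+Z_t^2\big)+\vartheta_t\bmod1,\qquad\sigma_t^{-2}=F_\nu^{-1}(U_t).
\end{equation}

Condition on all signs of the noise, and start at some time with an independent uniform variable. If $U_t$ is uniform and independent of the earlier absolute returns, then $\sigma_t^{-2}+Z_t^2$ is $\chi^2_{\nu+1}$ distributed and independent of these returns and $X_t^2$ jointly. So $U_{t+1}$ is uniform and independent of the absolute returns up to time $t$. Kolmogorov's theorem now gives a stationary two-sided solution. It has return law $P$, and $U_t$ is uniform and independent of the signs and $(Z_s)_{s\geq t}$ jointly.

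We show that this solution is noise-driven. Fix an interval $I$. Let $\GG_N$ be generated by all signs and by $Z_{-N},\ldots,Z_{-1}$. The martingale $M_N=\Pr(U_0\in I\,|\,\GG_N)$ is the Lebesgue measure of the preimage of $I$ under $N$ steps of (\ref{eq:circle}). In particular it is a function of $Z_{<0}$. Each step preserves or reverses cyclic order, so this preimage is an arc of the circle. Consequently
\[
M_{N+1}=\int 1_{A_N}(y+Z_{-N-1}^2)\,dF_\nu(y),
\]
where $A_N\subset[0,\infty)$ is a $\GG_N$-measurable interval or complement of an interval.

Let $\delta\in(0,\frac12)$ and $F_\nu(b)=1-\delta$. One of the three disjoint intervals $[j(b+2),j(b+2)+b+1]$, $j=1,2,3$, contains no end point of $A_N$. If $Z^2_{-N-1}$ falls in the first unit of that interval, then $M_{N+1}\notin(\delta,1-\delta)$. Given $\GG_N$, the probability of this is bounded below by a positive constant. By the conditional Borel--Cantelli lemma it happens infinitely often. Hence $\lim M_N\in\{0,1\}$ a.s. A conditional probability with values in $\{0,1\}$ is the indicator of its event, so $U_0$ is a function of $Z_{<0}$.

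For $\vartheta_t=0$ we obtain (\ref{eq:extreme}). Since $\sigma_0^{-2}+Z_0^2=\sigma_0^{-2}(1+X_0^2)$, the variable $V_1$ is, given $X_{\leq0}$, a decreasing or an increasing function of $V_0$ respectively. So the end points (\ref{eq:ends}) are attained.

For (\ref{eq:fa}) take the plus sign. Let $\vartheta_t$ be the quantile function of the density $1+a\cos2\pi u$ on $[0,1]$, evaluated at $\sum_{j\geq0}2^{-j-1}1\{Z_{t-jp}>0\}$. Then $\vartheta_1,\ldots,\vartheta_{p-1}$, $U_1$ and $|Z_1|,\ldots,|Z_{p-1}|$ are independent. Thus $(V_1,\ldots,V_p)$ is a Markov chain with transition density $\ell(v')(1+aJ(v,v'))$.

The derivatives in $v$ of $F_{\nu+1}(e^{-v}+z^2)$ are linear combinations of terms $e^{-jv}F_{\nu+1}^{(j)}(e^{-v}+z^2)$. These are bounded by $\sup_{y>0}y^j|F^{(j)}_{\nu+1}(y)|<\infty$. The same applies to $F_\nu(e^{-v})$, so $J$ and $\ell$ have bounded derivatives of all orders. Finally $J(v,v')\to1$ as $v,v'\to-\infty$, so the bivariate marginals of the $f_a$ are distinct.
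\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:est}]
(a) We have $R_n(\chi_j)=P_n(\chi_j)$. The quantity $nR_n(g_j)$ is a sum of $n$ terms bounded by $2$. Fewer than $j$ of them wrap around the end of the sample, and these contribute less than $2n^{3/4}$. By (\ref{eq:ind}) the others are martingale differences. By Azuma's inequality their sum exceeds $6n^{3/4}$ in absolute value with probability at most $2e^{-9\sqrt n/2}$. Summing over $j\leq n^{1/5}$ gives at most $e^{-3\sqrt n}$.

(b) By the ergodic theorem, a.s.\ $P_n(\chi_j)\to P(\chi_j)$ for all $j$. On this event Lemma~\ref{lem:compact} applies to every choice of $q_n\in\hat\MM_n$. Hence $\sup_{q\in\hat\MM_n}{\rm dist}(q,\MM(P))\to0$.

Conversely, let $Q\in\MM(P)$ be ergodic. Under $Q$ we have a.s.\ $R_n\to Q$ and, by (a) and the Borel--Cantelli lemma, $R_n\in\hat\MM_n$ for all large $n$. So ${\rm dist}(Q,\hat\MM_n)\to0$ a.s.\ under $Q$. This statement concerns the returns only, and therefore holds $P$-a.s., whichever model generated them. It extends to finite convex combinations of ergodic members, because $\hat\MM_n$ is convex. By Lemma~\ref{lem:compact} and the Krein--Milman theorem, countably many such combinations are dense in $\MM(P)$. Compactness makes the convergence uniform in $Q$. The statement on $\hat\II_{p,n}$ follows, since taking marginals is a Lipschitz map.

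(c) The covariance inequality for bounded strongly mixing variables shows that an average of $n$ consecutive shifts of $\chi_j$ has variance $O(j/n)$, uniformly in $j$. This average differs from $P_n(\chi_j)$ by at most $2j/n$. By Chebyshev's inequality, the probability that $|P_n(\chi_j)-P(\chi_j)|\geq8n^{-1/4}$ for some $j\leq n^{1/5}$ is $O(n^{2/5-1/2})$. Outside this event $\MM(P)\subset\hat\MM_n$.

If $\II_p(P)$ is a single law, then $d_n\to0$ and $h\to0$ by (b). With probability tending to one, $\hat\gamma_n$ is within distance $d_n$ of that law. In that case, with $w_h=h^{-p}w(\cdot/h)$,
\[
\|\hat f_n-f\|_\infty\leq O(d_nh^{-p-1})+\|w_h*f-f\|_\infty .
\]
The first term is $O(h)$, and the second tends to zero by uniform continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Let $\FF_t$ be generated by $(V_{\leq t+1},Z_{\leq t})$. Put $e_t=V_t-m_t$, $\zeta_t=Y_t-V_t$ and $S=\sum_te_t^2=nr_n$. Then $e_t$ is $\FF_{t-1}$-measurable, while $\zeta_t$ is centred and independent of $\FF_{t-1}$. Taylor's formula gives
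\begin{equation}\label{eq:taylor}
n(\theta_n-\hat\theta_n)=R+\sum_t(D_t-\Gamma_t)e_t-\sum_t\Gamma_t\zeta_t,\qquad|R|\leq\tfrac12p^2S .
\end{equation}

The middle term contains the feedback. We have $|D_t|\leq p$, and $D_t$ depends only on the returns up to time $t+p-2$. Define
\[
G_s=\sum_{t=\max(1,s-p+2)}^se_t\,{\rm E}^*[D_t\,|\,X_1,\ldots,X_s],
\]
and regard it as an $\FF_{s-1}$-measurable function of the argument $X_s$. It is bounded by $b_s=p\sum_t|e_t|$, summed over the same range, and $\sum_sb_s^2\leq p^4S$. Telescoping each $D_t-\Gamma_t$ gives
\[
\sum_t(D_t-\Gamma_t)e_t=\sum_s\Big(G_s(X_s)-\int G_s\phi_{m_s}\Big)=M+\sum_s\int G_s(\phi_{V_s}-\phi_{m_s}),
\]
where $M=\sum_s(G_s(X_s)-\int G_s\phi_{V_s})$. Since $\int|\partial_v\phi_v|=\frac12\E|Z_1^2-1|\leq1$, the last sum is at most $\sum_sb_s|e_s|\leq p^2S$ in absolute value.

The terms of $M$ have conditional mean zero, and the sum $\langle M\rangle$ of their conditional variances is at most $p^4S$. For any sum of conditionally centred terms with finite conditional variances, the inequality of Dubins and Savage (1965) gives
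\[
\Pr(|M|\geq a\langle M\rangle+b)\leq\frac2{1+ab},\qquad a,b>0 .
\]
Apply it to $M$ and to $M'=2\sum_te_t\zeta_t$, for which $\langle M'\rangle=4\tau^2S$. Outside an event of probability at most $\eps/2$ we obtain
\[
|M|\leq p^2S+8p^2/\eps,\qquad|M'|\leq S/2+64\tau^2/\eps .
\]
By Chebyshev's inequality, outside another event of probability at most $\eps/2$, both $|\sum_t\Gamma_t\zeta_t|$ and $|\sum_t(\zeta_t^2-\tau^2)|$ are at most $K_1\sqrt n$. Here and below the constants depend only on $p$ and $\eps$.

Now use (\ref{eq:taylor}) and the identity $n\hat r_n=S+M'+\sum_t(\zeta_t^2-\tau^2)$. They give
\[
|\hat\theta_n-\theta_n|\leq\tfrac52p^2r_n+K_2n^{-1/2},\qquad|\hat r_n-r_n|\leq\tfrac12r_n+K_2n^{-1/2}.
\]
The second inequality implies $r_n\leq2\hat r_n+2K_2n^{-1/2}$, and both assertions follow.
\end{proof}

\section*{References}

\begin{verse}

Bonhomme, S., Dano, K.\ and Graham, B.S.\ (2023), Identification in a binary choice panel data model with a predetermined covariate, {\em SERIEs} {\bf 14}, 315--351.

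Comte, F., Dedecker, J.\ and Taupin, M.L.\ (2008), Adaptive density estimation for general ARCH models, {\em Econometric Theory} {\bf 24}, 1628--1662.

Diaconis, P., Khare, K.\ and Saloff-Coste, L.\ (2010), Stochastic alternating projections, {\em Illinois J.\ Math.} {\bf 54}, 963--979.

Dubins, L.E.\ and Savage, L.J.\ (1965), A Tchebycheff-like inequality for stochastic processes, {\em Proc.\ Nat.\ Acad.\ Sci.\ USA} {\bf 53}, 274--275.

Van Es, B.\ and Spreij, P.\ (2011), Estimation of a multivariate stochastic volatility density by kernel deconvolution, {\em J.\ Multivariate Anal.} {\bf 102}, 683--697.

Van Es, B., Spreij, P.\ and Van Zanten, H.\ (2002), Nonparametric volatility density estimation for discrete time models, arXiv:math/0206142.

Fan, Y.\ and Park, S.S.\ (2010), Sharp bounds on the distribution of treatment effects and their statistical inference, {\em Econometric Theory} {\bf 26}, 931--951.

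Francq, C.\ and Zako\"{\i}an, J.-M.\ (2004), Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes, {\em Bernoulli} {\bf 10}, 605--637.

Keane, M.\ and Smorodinsky, M.\ (1977), A class of finitary codes, {\em Israel J.\ Math.} {\bf 26}, 352--371.

Li, K.-C.\ (1989), Honest confidence regions for nonparametric regression, {\em Ann.\ Statist.} {\bf 17}, 1001--1008.

Lindquist, A.\ and Picci, G.\ (2015), {\em Linear Stochastic Systems}, Springer.

Masry, E.\ (1991), Multivariate probability density deconvolution for stationary random processes, {\em IEEE Trans.\ Inform.\ Theory} {\bf 37}, 1105--1115.

Robins, J.\ and Van der Vaart, A.\ (2006), Adaptive nonparametric confidence sets, {\em Ann.\ Statist.} {\bf 34}, 229--253.

Shayevitz, O.\ and Feder, M.\ (2011), Optimal feedback communication via posterior matching, {\em IEEE Trans.\ Inform.\ Theory} {\bf 57}, 1186--1222.

Sorokin, A.\ (2011), Non-invertibility criteria in some heteroscedastic models, arXiv:1104.3318.

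Tichavsk\'y, P., Muravchik, C.H.\ and Nehorai, A.\ (1998), Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering, {\em IEEE Trans.\ Signal Process.} {\bf 46}, 1386--1396.

\end{verse}

\end{document}
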